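# Client Drift under Scaling: Tight Bounds for Diagonal and Full Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local steps save communication, but they leave an error, the client drift, that does not vanish as clients are added. Chezhegov et al. (2024) equip Local SGD with a shared diagonal preconditioner that is refreshed at every synchronization, and suggest that particular preconditioners may improve its rate. We determine, up to logarithmic factors, how much a shared preconditioner with stable steps can reduce the worst-case drift. Diagonal preconditioners cannot reduce it, even if they are chosen anew in every round with full knowledge of the problem. For $\mu$-strongly convex losses with condition number $\kappa$ and heterogeneity $\sigma_{\rm dif}$, the squared error after $R$ rounds is of order $\min\{\kappa,R\}\,\sigma_{\rm dif}^2/(\mu R)^2$, already for two clients in the plane. For full matrices and $M$ clients, the factor becomes $\min\{\kappa,R,M\}$. On our planar example, the Hessian at the starting point beats every diagonal rule by a factor of order $\kappa^2$. We also settle the case of identical data with many clients, where a full matrix helps under Gaussian noise but not under bounded variance alone.

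## 1 Introduction

**Methods with local steps.** In Local SGD [2, 3], each client takes $H$ gradient steps before the server averages the models. The clients evaluate their gradients at different points, so the averaged update is biased. The resulting drift term appears in the standard guarantees [4, 5]. Unlike the statistical term, it does not decrease with the number of clients.

**Shared scaling.** The method SAVIC of Chezhegov et al. [1] multiplies all local gradients by a common diagonal matrix, which changes only at synchronizations. Its analysis covers the scalings of Adam, RMSProp and OASIS through one assumption, $\alpha I\preceq \hat D\preceq\Gamma I$. The resulting bounds are those of Local SGD with an extra dependence on $\Gamma/\alpha$. Section 5.1 of [1] infers their optimality from the lower bound of Glasgow, Yuan and Ma [9]. It also suggests that a specific preconditioner might do better.

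**What is missing.** The bound of [9] does not decide this question, because it concerns one constant scalar stepsize. In the constructions of [7, 9], one coordinate punishes small steps and another punishes large steps. A diagonal matrix can give each coordinate its own stepsize, and SAVIC can change these stepsizes in every round. This leaves two questions:

- *Can any rule for choosing shared diagonal matrices reduce the worst-case drift?*
- *How much more can be gained with full matrices?*

## 2 Contributions and related works

Let $\nu=\sigma_{\rm dif}$ for heterogeneous data, and let $\nu=\sigma/\sqrt H$ for identical data with noise variance $\sigma^2$. We show that the best achievable worst-case squared error is $\tilde\Theta\big(\Lambda\nu^2/(\mu R)^2\big)$, with $\Lambda$ given in Table 1. Corollary 1 states the parameter range.

**Table 1.** The drift factor $\Lambda$.

| Setting | No scaling | Best diagonal rule | Best full-matrix rule |
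|---|---|---|---|
| Heterogeneous, any $M\ge2$ | $\min\{\kappa,R\}$ | $\min\{\kappa,R\}$ | $\min\{\kappa,R,M\}$ |
| Identical, Gaussian noise, large $M$ | $\min\{\kappa,R\}$ | $\min\{\kappa,R\}$ | $1$ |
| Identical, bounded variance, large $M$ | $\min\{\kappa,R\}$ | $\min\{\kappa,R\}$ | $\min\{\kappa,R\}$ |

- **A lower bound for all diagonal rules.** Our main result, Theorem 1, gives one planar problem that is hard for every sequence of stable diagonal matrices, with no restriction on $\Gamma/\alpha$. The lower bounds of [7–11] are for a constant scalar stepsize. The closest result we know that allows adaptivity is Theorem II of Karimireddy et al. [6]. Its one-dimensional heterogeneous example permits a new stepsize in each round and gives $\Lambda=\Omega(1)$. We borrow its idea of limiting the progress of a single round, and gain the factor $\min\{\kappa,R\}$.

- **The value of a full matrix.** Theorems 2 and 3 give the last column. For heterogeneous data, a full matrix improves the worst case exactly when there are substantially fewer than $\min\{\kappa,R\}$ clients. The lower bound uses rare clients with high curvature. Wang [12] shows that such populations maximize the fixed-point bias of a fixed local update, and they also appear in [11]. For identical data we use a piecewise quadratic function as in [7, 9], with a different noise.

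- **A separation by an implementable method.** If each client's Hessian varies by at most a factor of two, the Hessian of $f$ at the starting point attains the factor $M$ (Theorem 4). All our heterogeneous hard problems belong to this class.

The column without scaling is a benchmark, and bounds of this type are known [4, 5, 7, 11]. The bias caused by *different* preconditioners on different clients [13] is a separate effect.

## 3 Preliminaries, requirements and notations

We minimize $f=\frac1M\sum_{m=1}^M f_m$ over $\mathbb R^d$ and denote the minimizer by $x_*$. There are $R\ge2$ rounds of $H\ge2$ local steps, and $T=RH$.

**Assumption 1.** Every $f_m$ is $\mu$-strongly convex and $L$-smooth, where $\mu>0$ and $\kappa=L/\mu\ge2$.

**Assumption 2.** One of the following settings holds.

- **(Het)** $M\ge2$, gradients are exact, and $\frac1M\sum_m\|\nabla f_m(x_*)\|^2\le\sigma_{\rm dif}^2$. We put $\nu=\sigma_{\rm dif}$ and $\sigma=0$.
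- **(Id)** All $f_m$ equal $f$, and the oracle returns $\nabla f(x)+\xi$. The noises are i.i.d. over clients and steps, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$. We put $\nu=\sigma/\sqrt H$.
- **(Gau)** This is (Id) with Gaussian noise.

These are special cases of the settings of [1]. The next assumption is used only where stated.

**Assumption 3.** Every $f_m$ is $C^2$, and $\nabla^2f_m(x)\preceq2\nabla^2f_m(y)$ for all $x,y$.

We assume $\nu>0$ and write $K=\min\{\kappa,R\}$ and $\|x\|_A^2=\langle x,Ax\rangle$. The all-ones vector is $\mathbf 1$, and inequalities between vectors are coordinatewise. The notation $O,\Omega,\Theta$ hides absolute constants. A tilde also hides logarithms of the parameters, including $M$.

## 4 Preconditioning meets client drift

### 4.1 The method

In round $r=0,\dots,R-1$, a matrix $P_r\succ0$ is chosen and the clients compute

$$
x^m_{r,0}=x_r,\qquad x^m_{r,k+1}=x^m_{r,k}-P_r\,g^m_{r,k}\quad(0\le k<H),\qquad x_{r+1}=\frac1M\sum_{m}x^m_{r,H}.
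$$

Here $g^m_{r,k}$ is the oracle's answer at $x^m_{r,k}$. SAVIC, as analyzed in [1], is the case $P_r=\gamma(\hat D^{t_r})^{-1}$.

### 4.2 Preconditioning

A *rule* chooses $P_r$, possibly at random, before the samples of round $r$ are drawn. It may use the whole past and the whole problem, including $x_*$. A rule is *diagonal* if all its matrices are diagonal. We require only that the steps are stable.

**Assumption 4.** Every matrix $P$ chosen by the rule is *stable*, meaning that for all $m,x,y$,
$$
f_m(y)\le f_m(x)+\langle\nabla f_m(x),y-x\rangle+\tfrac12\|y-x\|^2_{P^{-1}}.
$$

Every $P\preceq I/L$ is stable. The stepsize conditions of both convergence theorems of [1] give $P_r\preceq I/(4L)$. Hence all the scalings covered there are diagonal rules in our sense.

### 4.3 Lower bounds

Fix $B>0$. The results below give a problem and a starting point with $\|x_0-x_*\|\le B$ such that

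$$
\mathbb E\|x_R-x_*\|^2\ \ge\ c\,\min\Big\{B^2,\ \frac{\Lambda\,\nu^2}{\mu^2R^2}\Big\}. \tag{1}
$$

Here and below, $c,C>0$ are absolute constants. The problem is fixed before the rule is chosen.

#### 4.3.1 Diagonal matrices

**Theorem 1.** *Consider (Het) with any $M\ge2$, or (Gau) with $M\ge CT^2R^2$. There is a problem in dimension at most two on which every diagonal rule satisfies (1) with $\Lambda=\min\{\kappa,R\}$. The problem satisfies Assumption 3, and its losses differ only by linear terms.*

The objective is a quadratic with a narrow groove along the line $\mathbb R\mathbf 1$. The groove moves the minimizer from $0$ to $\mathbf 1$. A diagonal step that moves along the groove also pushes the clients out of it, and once outside they are pulled back towards $0$.

The difficulty is that the groove's sideways force is larger than its forward force by a factor of order $\sqrt K$. A rule with unequal diagonal entries could try to turn this force into progress. We show that it cancels between opposite noise sequences, uniformly in the ratio of the entries.

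#### 4.3.2 Full matrices

**Theorem 2.** *In each of the following cases there is a one-dimensional problem on which every rule satisfies (1):*

1. *(Het), any $M\ge2$, with $\Lambda=\min\{\kappa,R,M\}$ and quadratic losses;*
2. *(Id), $M\ge CT^2R^2$, with $\Lambda=\min\{\kappa,R\}$;*
3. *(Gau), $M\ge CT^2R^2$, with $\Lambda=1$.*

*If the matrices are fixed in advance, case 2 holds for every $M\ge1$.*

**Remark 1.** In (Het), both theorems hold surely. They also hold for every convex combination of the averages $\frac1M\sum_m x^m_{r,k}$, which includes the output used in Theorem 2 of [1].

### 4.4 Convergence analysis

We now give matching upper bounds. For a stepsize $\eta>0$, put $h=\eta H$.

**Theorem 3.** *Let $\|x_0-x_*\|\le B$, $\eta\le1/(4L)$ and $\mu h\le1$.*

*(a) In all three settings, $P_r=\eta I$ gives*
$$
\mathbb E\|x_R-x_*\|^2=O\Big(e^{-\mu hR/5}B^2+\frac{\eta\sigma^2}{\mu M}+\nu^2\min\Big\{\kappa h^2,\frac{h\ln(eH)}{\mu}\Big\}\Big).
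$$

*(b) For every problem and starting point there is a matrix $0\prec P\preceq\eta I$ such that $P_r=P$ gives*
$$
\mathbb E\|x_R-x_*\|^2=
\begin{cases}
O\big(e^{-\mu hR}B^2+Mh^2\nu^2\big)&\text{in (Het)},\\[2pt]
O\Big(e^{-\mu hR}B^2+\big(\frac{\eta\sigma^2}{\mu M}+h^2\nu^2\big)\ln(MT)\Big)&\text{in (Gau)}.
\end{cases}
$$

Put $\mathcal L=\ln(e\kappa\mu^2B^2R^2/\nu^2)$. Choosing $h=5\mathcal L/(\mu R)$ in Theorem 3 and comparing with Theorems 1 and 2 gives the following.

**Corollary 1.** *Let $B\ge\nu/\mu$, $R\ge5\mathcal L$ and $T\ge20\kappa\mathcal L$. For identical data, let $M\ge CT^2R^2$. Then*
$$
\sup_{\text{problems},\ \|x_0-x_*\|\le B}\ \ \inf_{\text{rules}}\ \mathbb E\|x_R-x_*\|^2=\tilde\Theta\Big(\frac{\Lambda\nu^2}{\mu^2R^2}\Big),
$$
*where $\Lambda$ is given by Table 1 for constant scalar, diagonal and arbitrary rules, respectively.*

The matrix in Theorem 3(b) depends on $x_*$. Under Assumption 3, information at the starting point is enough.

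**Theorem 4.** *Consider (Het) under Assumption 3, with $\|x_0-x_*\|\le B$. Let $Q=\nabla^2f(x_0)$ and $P_r=\eta Q^{-1}$, where $h\le1/(2M)$. This rule is stable, and*
$$
\|x_R-x_*\|^2\le\kappa e^{-hR/6}B^2+\frac{28Mh^2\sigma_Q^2}{\mu},
\qquad
\sigma_Q^2:=\frac1M\sum_m\|\nabla f_m(x_*)\|_{Q^{-1}}^2\le\frac{\sigma_{\rm dif}^2}{\mu}.
$$

For $B\ge\nu/\mu$ and $R\ge12M\mathcal L$, the choice $h=6\mathcal L/R$ gives the error $\tilde O\big(M\nu^2/(\mu R)^2\big)$. On the problem of Theorem 1 it does better still.

**Corollary 2.** *Consider (Het) with $M=2$, $B\ge\nu/\mu$ and $R\ge\max\{\kappa,24\mathcal L\}$. On the problem of Theorem 1, every diagonal rule has squared error $\Omega\big(\kappa\nu^2/(\mu R)^2\big)$, while the rule of Theorem 4 achieves $\tilde O\big(\kappa^{-1}\nu^2/(\mu R)^2\big)$.*

## 5 Discussion

### 5.1 Interpretation of the results

- **Identical data.** Corollary 2 of [1] states the drift term $\frac\Gamma\alpha\cdot\frac{\kappa\sigma^2(H-1)}{\mu^2T^2}$. For $R\ge\kappa$, Theorem 1 gives $\Omega\big(\frac{\kappa\sigma^2H}{\mu^2T^2}\big)$. Up to logarithms, only the dependence on $\Gamma/\alpha$ can be improved, whichever diagonal preconditioner is analyzed.

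- **Heterogeneous data.** Corollary 3 of [1] bounds the function gap with a term of order $\frac\Gamma\alpha\cdot\frac{\sigma_{\rm dif}^2}{\mu R}$. Theorem 1, Remark 1 and strong convexity give $\Omega\big(\frac{\sigma_{\rm dif}^2}{\mu R}\min\{1,\kappa/R\}\big)$. The possible gain is therefore at most of order $\frac\Gamma\alpha\max\{1,R/\kappa\}$, up to logarithms.

- **Convex losses.** Apply Theorem 1 with $\mu=\min\{L/2,\ \nu/(B\sqrt R),\ (L\nu^2/(BR)^2)^{1/3}\}$. Every diagonal rule then has
$$
\mathbb Ef(x_R)-f(x_*)=\Omega\Big(\min\Big\{LB^2,\ \frac{\nu B}{\sqrt R},\ \frac{(L\nu^2B^4)^{1/3}}{R^{2/3}}\Big\}\Big).
$$
This extends the $R^{-2/3}$ drift bound of [9] from constant stepsizes to all diagonal rules.

### 5.2 Scope of the lower bounds

The results concern the worst-case drift, so diagonal scaling can still help on individual problems. They do not cover unstable steps, client-specific matrices, momentum, server stepsizes or control variates.

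For identical data and adaptive rules, we take $M$ very large so that the rule cannot exploit fluctuations of the average. This suffices to bound the $M$-independent term, but we have not found the smallest sufficient $M$. The constant $c$ in Theorem 1 is very small and has not been optimized.

## 6 Conclusion

No stable shared diagonal scaling improves the worst-case drift of Local SGD by more than logarithmic factors. Full matrices do improve it when there are few heterogeneous clients, or when the data are identical and the noise is Gaussian. It remains open whether the full-matrix rates can be attained without Assumption 3 using only information gathered along the trajectory. The case of block-diagonal matrices is also open.

## References

1. S. Chezhegov, S. Skorik, N. Khachaturov, D. Shalagin, A. Avetisyan, M. Takáč, Y. Kholodov, A. Beznosikov. Local methods with adaptivity via scaling. arXiv:2406.00846, 2024.
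2. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
3. S. U. Stich. Local SGD converges fast and communicates little. ICLR, 2019.
4. A. Khaled, K. Mishchenko, P. Richtárik. Tighter theory for Local SGD on identical and heterogeneous data. AISTATS, 2020.
5. A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
6. S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
7. B. Woodworth et al. Is Local SGD better than minibatch SGD? ICML, 2020.
8. B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. NeurIPS, 2020.
9. M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.
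10. K. K. Patel et al. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. arXiv:2405.11667, 2024.
11. K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
12. M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.
13. J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, G. Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.

## Appendix A. Basic facts and auxiliary lemmas

Throughout, $\epsilon=10^{-4}$. Let $\Phi_P(x)$ denote the expected output of one round started at $x$ with matrix $P$. The first lemma reduces (1) to a bound on one round of a normalized problem.

**Lemma 1.** *Let $d\le2$ and $\Lambda\ge1$. Consider a problem with $x_0=0$, $x_*=\mathbf 1$ and parameters $\mu'\ge\frac12$, $L'\le\kappa\mu'$, $\nu'\le C_1R/\sqrt\Lambda$. Suppose that, for every stable diagonal $P$, the map $\Phi_P$ is order-preserving and*
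$$
\Phi_P(a\mathbf 1)\le\Big(a+\frac1{32R}\Big)\mathbf 1\qquad\text{for all }a\in\big[\tfrac78,\tfrac{15}{16}\big]. \tag{2}
$$
*For identical data, suppose also that $M\ge CT^2R^2$. Then a rescaled copy of the problem satisfies (1) for all diagonal rules. The constants $c,C$ depend only on $C_1$.*

*Proof.* Let $\varepsilon_r=x_{r+1}-\Phi_{P_r}(x_r)$, which is zero in (Het).

For identical data, stability implies that $\|P\|\le2$ and that $x\mapsto x-P\nabla f(x)$ is nonexpansive in $\|\cdot\|_{P^{-1}}$. Two independent local runs from the same point therefore end at mean squared $P^{-1}$-distance at most $2H\|P\|\sigma'^2$, where $\sigma'^2=H\nu'^2$. So one client's endpoint has variance at most $H\|P\|^2\sigma'^2\le4C_1^2T^2$. The clients are conditionally independent, so $\mathbb E\|\varepsilon_r\|\le1/(64R)$ if $C$ is large enough.

By Markov's inequality, $\sum_{r<R}\|\varepsilon_r\|\le\frac1{32}$ with probability at least $\frac12$. On this event, (2) and order preservation give by induction
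$$
x_r\le\Big(\frac78+\frac r{32R}+\sum_{j<r}\|\varepsilon_j\|\Big)\mathbf 1\le\frac{15}{16}\mathbf 1 .
$$
Thus $\mathbb E\|x_R-x_*\|^2\ge1/512$.

Finally, replace $f_m(x)$ by $\lambda s^2f_m(x/s)$ and multiply the noise by $\lambda s$, where $\lambda=\mu/\mu'$ and $s=\min\{B/2,\ \nu/(\lambda\nu')\}$. The new problem has the required parameters. Under $P\mapsto P/\lambda$, stability is preserved and the iterates are multiplied by $s$. Since $\lambda\le2\mu$, this gives (1). ∎

**Lemma 2.** *Let $A=1$ in dimension one, or $A=I+\ell nn^\top$ in dimension two, where $n=(1,-1)^\top$ and $\ell>0$. Let $P\succ0$ be diagonal with $A\preceq P^{-1}$. Put $\tau=\operatorname{tr}P$ and $G_j=(I-PA)^jP$. Suppose that vectors $g_0,\dots,g_{H-1}$ satisfy*
$$
g_0\le\tfrac18\mathbf 1,\qquad g_k\le9\cdot\mathbf 1\ \text{ for all }k,\qquad g_k\le-\tfrac14\mathbf 1\ \text{ whenever }k\tau\ge\epsilon/R .
$$
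*Then $\sum_{k<H}G_{H-1-k}\,g_k\le\frac1{32R}\mathbf 1$.*

*Proof.* The matrix $I-PA$ has nonnegative entries, and $A\mathbf 1=\mathbf 1$. Hence $G_j$ has nonnegative entries and $G_j\mathbf 1\le\tau\mathbf 1$.

If $\tau<\epsilon/R$, at most $2\epsilon/(R\tau)$ indices satisfy $k\tau<\epsilon/R$. The sum is then at most $(18\epsilon/R)\mathbf 1$, which is enough.

If $\tau\ge\epsilon/R$, the sum is at most $\frac18G_{H-1}\mathbf 1-\frac14G_{H-2}\mathbf 1$. We have $G_{H-1}=G_{H-2}(I-AP)$, and all entries of $I-AP$ lie in $[0,1]$. So $(I-AP)\mathbf 1\le2\cdot\mathbf 1$, and the sum is nonpositive. ∎

## Appendix B. Proof of Theorem 1

Given a function $f$, a vector $n$ and an amplitude $\rho>0$, we use local steps of the form
$$
z_{k+1}=z_k-P\big(\nabla f(z_k)-\xi_kn\big). \tag{3}
$$

- In (Gau), the scalars $\xi_k$ are i.i.d. $N(0,H\rho^2)$.
- In (Het), we set $f_m(x)=f(x)-s_m\rho\langle n,x\rangle$. Each of the signs $s_m=\pm1$ is used $\lfloor M/2\rfloor$ times, and one $s_m$ is zero if $M$ is odd. We put $\xi_k=s_m\rho$ for all $k$, where $m$ is a uniformly random client.

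In both cases $\Phi_P(z_0)=\mathbb Ez_H$ and $\nu'\le\rho\|n\|$. The sequence $(\xi_k)$ has a symmetric law and vanishes with probability at most $\frac13$.

### B.1 A one-dimensional problem

Let $\varphi(t)=\max\{1-t^2/9,\,0\}^3$. This function is even, $C^2$ and supported in $[-3,3]$. It satisfies $\varphi(0)=1$, $0\le\varphi\le1$ and $|\varphi'|,|\varphi''|\le1$.

Define $f$ by $f'(x)=x-\varphi((x-1)/3)$, and take $n=1$ and $\rho=R/\epsilon^2$. Then $x_*=1$ and $\frac23\le f''\le\frac43$, so Assumption 3 holds. A stable step $P=\tau$ satisfies $\tau\le1$ and preserves order.

Start (3) at $a\in[\frac78,\frac{15}{16}]$, and use the notation of Lemma 2 with $A=1$. Then
$$
\mathbb Ez_H-a=\sum_{k<H}G_{H-1-k}\,g_k,\qquad g_k=\mathbb E\varphi\big((z_k-1)/3\big)-a\le\tfrac18 .
$$
Put $Z_k=\sum_{j<k}G_{k-1-j}\xi_j$. The difference $z_k-Z_k$ is a convex combination of $a$ and values of $\varphi$, so it lies in $[0,1]$. Hence $\varphi((z_k-1)/3)=0$ unless $|Z_k|\le10$.

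If $k\tau\ge\epsilon/R$, then $\sum_{j<k}G_j=1-(1-\tau)^k\ge\epsilon/(2R)$. In (Het), it follows that $|Z_k|\ge1/(2\epsilon)$ whenever $\xi\ne0$. In (Gau), the Cauchy–Schwarz inequality shows that $Z_k$ has standard deviation at least $1/(2\epsilon)$. In both cases
$$
g_k\le\tfrac13+20\epsilon-\tfrac78\le-\tfrac14 .
$$

Lemmas 2 and 1 give (1) with $\Lambda=1$. This proves case 3 of Theorem 2. After decreasing $c$, it also proves Theorem 1 for $K<6\epsilon^{-2}$.

### B.2 The planar problem

Now let $K\ge6\epsilon^{-2}$, and set
$$
\ell=\frac K6,\qquad \omega=\frac1{\epsilon\sqrt\ell},\qquad \rho=\frac{\omega R}{\epsilon^2},\qquad n=(1,-1)^\top,\qquad A=I+\ell nn^\top .
$$
Note that $\epsilon^{-2}\le\ell\le R$ and $1/\omega=\epsilon^2\ell\omega$. We use the linear coordinates $u(x)=\frac12\langle\mathbf 1,x\rangle$ and $w(x)=\langle n,x\rangle$, and define
$$
f(x)=\frac12\langle x,Ax\rangle-\frac2\epsilon\sin\big(\epsilon(u-1)\big)\,\varphi(w/\omega).
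$$
Then $\nabla f=Ax-F\mathbf 1-Nn$, where
$$
F=\cos\big(\epsilon(u-1)\big)\varphi(w/\omega),\qquad N=\frac2{\epsilon\omega}\sin\big(\epsilon(u-1)\big)\varphi'(w/\omega).
$$
In particular, $\nabla f(\mathbf 1)=0$. The function $F$ is even in $w$, the function $N$ is odd in $w$, and both vanish for $|w|\ge3\omega$. They satisfy
$$
|F|\le1,\quad |F_u|\le\epsilon,\quad |F_w|\le\frac1\omega,\qquad
|N|\le2\epsilon\ell\omega,\quad |N_u|\le\frac2\omega,\quad |N_w|\le2\epsilon\ell. \tag{4}
$$

For a direction $y$ with coordinates $(u,w)$, we have $\langle y,Ay\rangle=2u^2+(\ell+\frac12)w^2$. By (4),
$$
|\langle y,(\nabla^2f-A)y\rangle|\le2\epsilon\big(|u|+\sqrt\ell\,|w|\big)^2\le3\epsilon\langle y,Ay\rangle .
$$
So Assumption 3 holds, and we may take $\mu'=\frac12$ and $L'=3\ell\le\kappa\mu'$. Also $\nu'\le\sqrt2\rho=O(R/\sqrt K)$.

The off-diagonal entry of $\nabla^2f$ is $-\ell-\frac12F_u+N_w<0$. Fix a stable $P=\operatorname{diag}(p,q)$. Then $I-P\nabla^2f$ has nonnegative entries everywhere, so $\Phi_P$ preserves order. Since $\nabla^2f=A$ for $|w|>3\omega$, we also have $A\preceq P^{-1}$. It remains to prove (2).

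**Step 1: the linear system.** Let $\tau=p+q$. The matrices
$$
G_j=(I-PA)^jP=P^{1/2}(I-P^{1/2}AP^{1/2})^jP^{1/2}
$$
are symmetric positive semidefinite and sum to $A^{-1}$. Put $w_j=w(G_jn)$, $u_j=u(G_jn)$ and $t_k=\min\{k\tau,1/\ell\}$.

The sequence $w_j$ is a nonnegative combination of powers of numbers in $[0,1)$. It is therefore nonnegative, nonincreasing and convex. Moreover,
$$
w_0=\tau,\qquad w_1=\tau-p^2-q^2-\ell\tau^2\ge\tau(1-2\ell\tau),\qquad \sum_jw_j=\frac2{1+2\ell}\le\frac1\ell .
$$
By convexity, $w_j\ge\tau/2$ for $j\le1/(4\ell\tau)$. At least $t_k/(4\tau)$ of the indices $j<k$ are of this kind. Hence
$$
\frac{t_k}8\le\sum_{j<k}w_j\le t_k,\qquad \sum_{j<k}w_j^2\ge\frac{\tau t_k}{16}. \tag{5}
$$

Next put $\beta=(p-q)/(2\tau)$ and $\theta=2pq/\tau$, so that $|\beta|\le\frac12$ and $\theta\le\tau/2\le1$. The linear form $v=u-\beta w$ equals $(qy_1+py_2)/\tau$ at $y=(y_1,y_2)$. It satisfies $v(Py)=\theta u(y)$, and we also have $u(Ay)=u(y)$. Therefore $v_j=u_j-\beta w_j$ obeys $v_0=0$ and $v_{j+1}=(1-\theta)v_j-\theta\beta w_j$, which gives
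$$
v_j=-\beta\sum_{i<j}\theta(1-\theta)^{j-1-i}w_i .
$$
The kernel $\theta(1-\theta)^j$ has sum $1$ and sum of squares at most $\theta$. Young's convolution inequality and (5) yield
$$
\sum_{j<k}|u_j|\le\sum_{j<k}w_j,\qquad \sum_{j<k}v_j^2\le\frac{\tau t_k^2}8\le2\epsilon^2\sum_{j<k}w_j^2. \tag{6}
$$

Finally, $w(G_j\mathbf 1)=2u_j$ by symmetry, and the numbers $u(G_j\mathbf 1)$ are nonnegative with sum $1$. So every vector $y=\sum_{j<k}G_{k-1-j}(\phi_j\mathbf 1+\psi_jn)$ satisfies
$$
|u(y)|\le\max_j|\phi_j|+\frac{\max_j|\psi_j|}\ell,\qquad
|w(y)|\le\frac{2\max_j|\phi_j|+\max_j|\psi_j|}\ell. \tag{7}
$$
For random $\phi_j,\psi_j$, the same bounds hold with $\mathbb E|\cdot|$ in place of $|\cdot|$.

**Step 2: leaving the groove.** Put $Z_k=\sum_{j<k}G_{k-1-j}n\,\xi_j$, $U_k=u(Z_k)$ and $W_k=w(Z_k)$. Define
$$
E_k=\{|W_k|\le4\omega\},\qquad \delta_k=\Pr(0<|W_k|\le4\omega).
$$
We claim that, for $1\le k\le H$,
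$$
\Pr(E_k)\le\frac13+\delta_k,\qquad
\delta_k\le\frac{32\omega}{\rho t_k},\qquad
\mathbb E\big[|U_k|1_{E_k}\big]\le(4\delta_k+6\epsilon)\,\omega. \tag{8}
$$

In (Het), (6) gives $|U_k|\le|W_k|$, and (5) gives $|W_k|\ge\rho t_k/8$ unless $\xi=0$. All three claims follow.

In (Gau), $W_k$ has standard deviation $S_k\ge\rho\sum_{j<k}w_j\ge\rho t_k/8$. So $\Pr(E_k)=\delta_k\le4\omega/S_k$, which proves the first two claims. By (6), $U_k-\beta W_k$ has standard deviation at most $\sqrt2\epsilon S_k$. Gaussian regression therefore gives $U_k=\beta'W_k+V$, where $|\beta'|\le\frac12+\sqrt2\epsilon\le1$, the variable $V$ is independent of $W_k$, and $\mathbb E|V|\le\sqrt2\epsilon S_k$. Thus
$$
\mathbb E\big[|U_k|1_{E_k}\big]\le\delta_k\big(4\omega+\sqrt2\epsilon S_k\big)\le(4\delta_k+6\epsilon)\,\omega .
$$

**Step 3: cancellation of the sideways force.** Fix $a\in[\frac78,\frac{15}{16}]$. Let $z_k^\pm$ be the runs of (3) from $a\mathbf 1$ with inputs $\pm\xi$. Let $F_k^\pm$ and $N_k^\pm$ be the values of $F$ and $N$ along them. Then
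$$
z_k^\pm=a\mathbf 1\pm Z_k+e_k^\pm,\qquad
e_k^\pm=\sum_{j<k}G_{k-1-j}\big((F_j^\pm-a)\mathbf 1+N_j^\pm n\big). \tag{9}
$$
By (4) and (7), $|w(e_k^\pm)|\le4/\ell+2\epsilon\omega\le\omega$. Hence $F_k^\pm=N_k^\pm=0$ outside $E_k$.

For a pair $X^\pm$, write $\bar X=(X^++X^-)/2$ and $\tilde X=(X^+-X^-)/2$. Define
$$
D_k=\Big(\frac{|U_k+u(\tilde e_k)|}\omega+\epsilon\ell\,|w(\bar e_k)|\Big)1_{E_k}.
$$
Compare $z_k^+$ with the mirror image of $z_k^-$ under $w\mapsto-w$. Their $u$-coordinates differ by $2(U_k+u(\tilde e_k))$, and their $w$-coordinates differ by $2w(\bar e_k)$. Since $F$ is even and $N$ is odd in $w$, the derivative bounds (4) give
$$
|\tilde F_k|\le\epsilon\omega D_k,\qquad |\bar N_k|\le2D_k. \tag{10}
$$

We have $D_0=0$. Suppose that $\mathbb ED_j\le6$ for all $j<k$. Then (4), (7), (9) and (10) imply
$$
\mathbb E|u(\tilde e_k)|\le6\epsilon\omega+2\epsilon\omega,\qquad \mathbb E|w(\bar e_k)|\le\frac{4+12}\ell .
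$$
Together with (8), this gives
$$
\mathbb ED_k\le4\delta_k+30\epsilon\le6. \tag{11}
$$
By induction, (11) holds for all $1\le k\le H$.

**Step 4: one round.** The two runs have the same law, so (9) gives
$$
\Phi_P(a\mathbf 1)-a\mathbf 1=\sum_{k<H}G_{H-1-k}\,g_k,\qquad g_k=(\mathbb E\bar F_k-a)\mathbf 1+(\mathbb E\bar N_k)\,n .
$$
Here $g_0\le\frac18\mathbf 1$. For $k\ge1$, (8), (10) and (11) give
$$
g_k\le\Big(\frac13+\delta_k-\frac78+8\delta_k+60\epsilon\Big)\mathbf 1\le\Big(9\delta_k-\frac12\Big)\mathbf 1 .
$$
If $k\tau\ge\epsilon/R$, then $t_k\ge\epsilon/R$ because $\ell\le R$. In that case $\delta_k\le32\epsilon$ by (8), and so $g_k\le-\frac14\mathbf 1$. Lemma 2 gives (2), and Lemma 1 completes the proof of Theorem 1. ∎

## Appendix C. Proof of Theorem 2

Case 3 was proved in B.1. For cases 1 and 2 we work in the variable $y=1-x$. The minimizer is then $0$ and the starting point is $1$. Condition (2) becomes $\Phi_\eta(a)\ge a-\frac1{32R}$ for $a\in[\frac1{16},\frac18]$.

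Both problems have curvatures $1$ and $\Lambda$, where $2\le\Lambda\le K$. A stable step therefore satisfies $\eta\le1/\Lambda$ and preserves order.

### C.1 Auxiliary lemma

Put $b=8R/\Lambda$ and $\psi_\lambda=\eta\sum_{k<H}(1-\eta\lambda)^k$. Note that $(1-\eta\lambda)^H=1-\lambda\psi_\lambda$.

**Lemma 3.** *For $0\le\theta\le1/\Lambda$ and $0\le a\le\frac18$,*
$$
a-\big((1-\theta)\psi_1+\theta\Lambda\psi_\Lambda\big)a+b(\psi_1-\psi_\Lambda)\ \ge\ a-\frac1{32R}. \tag{12}
$$

*Proof.* For $\lambda\in[1,\Lambda]$ and $t=1-\eta\lambda\in[0,1]$, we have
$$
-\partial_\lambda\psi_\lambda=\eta^2\sum_{i,j\ge0,\ i+j\le H-2}t^{i+j},\qquad \psi_\lambda^2=\eta^2\sum_{0\le i,j<H}t^{i+j}.
$$
The first sum consists of the $H(H-1)/2\ge H^2/4$ largest terms of the second. Hence $\partial_\lambda(1/\psi_\lambda)\ge\frac14$, and
$$
\psi_1-\psi_\Lambda\ge\frac{\Lambda-1}4\psi_1\psi_\Lambda\ge\frac\Lambda8\psi_\Lambda^2 .
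$$
Since $b-a\ge b/2$, the left side of (12) is at least
$$
a-2a\psi_\Lambda+(b-a)(\psi_1-\psi_\Lambda)\ge a-\frac{\psi_\Lambda}4+\frac R2\psi_\Lambda^2\ge a-\frac1{32R}.\qquad∎
$$

### C.2 Heterogeneous data

Let $\Lambda=\min\{K,M\}$ and $\theta=\lfloor M/\Lambda\rfloor/M\in[\frac1{2\Lambda},\frac1\Lambda]$. A fraction $\theta$ of the clients has the loss $\frac\Lambda2y^2+\frac b\theta y$. The others have the loss $\frac12y^2-\frac b{1-\theta}y$. The minimizer is $0$, and
$$
\nu'^2=\frac{b^2}\theta+\frac{b^2}{1-\theta}\le3\Lambda b^2=\frac{192R^2}\Lambda .
$$
On a quadratic $f_m$ with curvature $\lambda$, the $H$ local steps map $a$ to $a-\psi_\lambda f_m'(a)$. So $\Phi_\eta(a)$ equals the left side of (12), and Lemma 1 applies.

### C.3 Identical data

Let $\Lambda=K$ and $\theta=1/\Lambda$. Take $f(y)=\frac12y^2$ for $y\ge0$ and $f(y)=\frac\Lambda2y^2$ for $y<0$. The noise is
$$
\xi_k=J(\chi_k-p),\qquad \chi_k\sim\mathrm{Bernoulli}(p),\qquad p=\frac\theta H,\qquad J=\frac b{p(1-\theta)} .
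$$
Then $\nu'^2\le J^2p/H\le256R^2/\Lambda$. A local step reads
$$
z_{k+1}=\max\{(1-\eta)z_k,\ (1-\eta\Lambda)z_k\}-\eta\xi_k .
$$
Choosing either branch of the maximum gives a lower bound. Let $\lambda_k=\Lambda$ if $\chi_j=1$ for some $j<k$, and let $\lambda_k=1$ otherwise. Put $\Pi_j=\prod_{j<k<H}(1-\eta\lambda_k)$. Starting from $z_0=a$, we obtain
$$
z_H\ge a\,\Pi_{-1}-\eta\sum_{j<H}\xi_j\Pi_j .
$$

All the $\chi_k$ vanish with probability at least $1-\theta$. Therefore
$$
\mathbb E\Pi_{-1}\ge(1-\theta)(1-\eta)^H+\theta(1-\eta\Lambda)^H .
$$
Conditionally on $(\chi_i)_{i\ne j}$, the mean of $-\xi_j\Pi_j$ is
$$
Jp(1-p)\big(\Pi_j|_{\chi_j=0}-\Pi_j|_{\chi_j=1}\big)\ge0 .
$$
Keeping only the event on which all the other $\chi_i$ vanish, we get
$$
-\mathbb E[\xi_j\Pi_j]\ge Jp(1-p)^H\big((1-\eta)^{H-1-j}-(1-\eta\Lambda)^{H-1-j}\big).
$$
Now sum over $j$ and use $Jp(1-p)^H\ge b$. This shows that $\Phi_\eta(a)$ is at least the left side of (12), so Lemma 1 applies.

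The local step is convex and nondecreasing in $z_k$, so $\Phi_\eta$ is convex. If the stepsizes are fixed in advance, Jensen's inequality gives $\mathbb Ey_{r+1}\ge\Phi_{\eta_r}(\mathbb Ey_r)$. The induction in Lemma 1 then applies to $\mathbb Ey_r$ with no noise term, for every $M$. ∎

### C.4 Proof of Remark 1

The heterogeneous problems do not depend on $H$. Hence (2) holds after any number $k\ge2$ of local steps.

After a single step from $a\mathbf 1$, each coordinate of the average keeps at least the following fraction of the gap $1-a$:

- in B.1, the fraction $\frac3{19}$, since $f''$ takes the value $\frac{19}{16}$ and so $\tau\le\frac{16}{19}$;
- in B.2, the fraction $\frac12$, since $p,q\le\frac12$;
- in C.2, the fraction $(1-\theta)(1-1/\Lambda)\ge\frac14$.

By order preservation, all averaged iterates of the normalized problems lie in the convex set $\{x\le\frac{127}{128}\mathbf 1\}$. So do their convex combinations. ∎

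## Appendix D. Proofs of the upper bounds

Translate so that $x_*=0$. In (Het), fix a round and a client $m$, and denote its local iterates by $z_0,\dots,z_H$. Put
$$
g=\nabla f_m(0),\qquad \phi_k=\nabla f_m(z_k)-g,\qquad d_k=\langle\phi_k,z_k\rangle,\qquad D=\eta\sum_{k<H}d_k .
$$
Convexity and smoothness give $\|\phi_k\|^2\le Ld_k$. The vectors $g$ average to zero over the clients.

For $P=\eta I$, let $y_k=z_k+k\eta g$. Then $y_{k+1}=y_k-\eta\phi_k$, and the next synchronized iterate is the average of the vectors $y_H$. For $\eta\le1/(2L)$,
$$
\|y_{k+1}\|^2\le\|y_k\|^2-2\eta d_k+2\eta h\|\phi_k\|\|g\|+\eta^2\|\phi_k\|^2\le\|y_k\|^2-\eta d_k+2\eta Lh^2\|g\|^2. \tag{13}
$$

### D.1 Proof of Theorem 3(a)

**Identical data.** Theorem 1 of [4] states that, in this setting and for $\eta\le1/(4L)$,
$$
\mathbb E\|x_R\|^2\le(1-\eta\mu)^TB^2+\frac{\eta\sigma^2}{\mu M}+2\kappa\eta^2(H-1)\sigma^2 .
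$$
This gives the first entry of the minimum. Each local step also satisfies $\mathbb E\|z_{k+1}\|^2\le(1-\eta\mu)\mathbb E\|z_k\|^2+\eta^2\sigma^2$. Applying Jensen's inequality at the synchronizations gives $\mathbb E\|x_R\|^2\le(1-\eta\mu)^TB^2+h\nu^2/\mu$, which is the second entry.

**Heterogeneous data, first entry.** We have $d_k\ge\mu\|z_k\|^2\ge\frac\mu2\|y_k\|^2-\mu h^2\|g\|^2$. So (13) gives
$$
\|y_{k+1}\|^2\le(1-\eta\mu/2)\|y_k\|^2+3\eta Lh^2\|g\|^2 .
$$
Iterating and averaging over the clients yields $\|x_R\|^2\le(1-\eta\mu/2)^TB^2+6\kappa h^2\nu^2$.

**Heterogeneous data, second entry.** Let $S=\sum_{k<H}\|z_{k+1}-z_k\|$ and $l=\ln(eH)$. Each step satisfies
$$
\|z_{k+1}\|^2\le\|z_k\|^2-\eta d_k-2\eta\langle g,z_k\rangle+2\eta^2\|g\|^2 .
$$
Summing over $k$ gives
$$
\|z_H\|^2\le\|z_0\|^2-D-2h\langle g,z_0\rangle+2h\|g\|S+h^2\|g\|^2. \tag{14}
$$

We bound $S$ next. The descent lemma gives $\|z_{k+1}-z_k\|^2\le2\eta(f_m(z_k)-f_m(z_{k+1}))$. Convexity gives $f_m(z_k)-f_m(z_H)\le d_k+\langle g,z_k-z_H\rangle$. By the Cauchy–Schwarz inequality and summation by parts,
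$$
S^2\le l\sum_{k<H}(k+1)\|z_{k+1}-z_k\|^2\le2l\eta\sum_{k<H}\big(f_m(z_k)-f_m(z_H)\big)\le2l\big(D+h\|g\|S\big).
$$
Hence $S^2\le4lD+4l^2h^2\|g\|^2$, and so $2h\|g\|S\le\frac D2+\frac{17}2\,l\,h^2\|g\|^2$.

We also have $\|z_{k+1}\|\le\|z_k\|+\eta\|g\|$, which implies $D\ge\frac{\mu h}2\|z_H\|^2-\mu h^3\|g\|^2$. Substituting both estimates into (14) and using $\mu h\le1$, we get
$$
(1+\mu h/4)\|z_H\|^2\le\|z_0\|^2-2h\langle g,z_0\rangle+10\,l\,h^2\|g\|^2 .
$$
The linear term averages to zero over the clients. Therefore $\|x_R\|^2\le e^{-\mu hR/5}B^2+40\,l\,h\nu^2/\mu$. ∎

### D.2 Proof of Theorem 3(b)

Let $v$ be a unit vector with $x_0\in\mathbb Rv$, and first take $P=\eta vv^\top$. All iterates then stay on the line $\mathbb Rv$. The coordinate $t$ along this line is updated by
$$
t^+=t-\eta(\lambda t+\zeta).
$$
Here $\lambda\in[\mu,L]$ depends on the client and the point. The input is $\zeta=\langle v,\nabla f_m(0)\rangle$ in (Het) and $\zeta=\langle v,\xi\rangle$ in (Gau).

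Let $s$ follow the same recursion with $\lambda=\mu$. It starts from $0$ and is averaged at the same times as $t$. The difference $e=t-s$ satisfies
$$
e^+=(1-\eta\lambda)e-\eta(\lambda-\mu)s,\qquad\text{so}\qquad |e^+|\le(1-\eta\mu)\max\{|e|,|s|\}.
$$
Averaging does not increase the maximum of $|e|$ over the clients. Thus
$$
\|x_R\|\le(1-\eta\mu)^TB+2s_{\max},
$$
where $s_{\max}$ is the largest value of $|s|$ over all clients and steps.

In (Het), $s$ returns to zero at each synchronization, and $|\zeta|\le\sqrt M\nu$. So $s_{\max}\le h\sqrt M\nu$.

In (Gau), each value of $s$ is a centered Gaussian with variance at most $\frac{\eta\sigma^2}{\mu M}+h^2\nu^2$. There are $O(MT)$ such values, so $\mathbb Es_{\max}^2$ is at most $O(\ln(MT))$ times this variance.

For a fixed problem, the mean squared error is continuous in $P$ by dominated convergence. The same bounds therefore hold, up to a factor of two, for the positive definite matrix $\eta\big(vv^\top+\delta(I-vv^\top)\big)$ with small $\delta>0$. ∎

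### D.3 Proof of Theorem 4

Pass to the variable $Q^{1/2}x$, in which the method uses the matrix $\eta I$. The client Hessians $A_m$ at the starting point now average to $I$, so $A_m\preceq MI$. By Assumption 3,
$$
\tfrac12A_m\preceq\nabla^2f_m\preceq L'I,\qquad L'=2M .
$$
Since $hL'\le1$, we have $\eta\le1/(2L')$. So the rule is stable, and (13) holds with $L'$ in place of $L$.

We have $\|z_k\|_{A_m}^2\le2d_k$ and
$$
\|z_k-z_0\|^2\le2hL'D+2h^2\|g\|^2\le2D+2h^2\|g\|^2 .
$$
It follows that $\|z_0\|_{A_m}^2\le4d_k+2L'D+2L'h^2\|g\|^2$. Multiplying by $\eta$ and summing over $k$ gives
$$
h\|z_0\|_{A_m}^2\le6D+2L'h^3\|g\|^2 .
$$
Combining this with the sum of (13) over $k$, we obtain
$$
\|y_H\|^2\le\|z_0\|^2-\frac h6\|z_0\|_{A_m}^2+\frac73L'h^3\|g\|^2 .
$$
Average over the clients, iterate over the rounds, and return to the original variable:
$$
\|x_R\|_Q^2\le e^{-hR/6}\|x_0\|_Q^2+28Mh^2\sigma_Q^2 .
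$$
The theorem follows from $\mu I\preceq Q\preceq LI$. ∎

### D.4 Proof of Corollary 2

Here $K=\kappa$, and the lower bound is Theorem 1.

For the rescaled planar problem, $Q\succeq\mu A$. The gradients $\nabla f_m(x_*)$ are multiples of $n$, and $An=(1+\kappa/3)n$. Hence $\sigma_Q^2\le3\nu^2/(\kappa\mu)$. When the problem of B.1 is used instead, $\kappa$ is bounded by an absolute constant, so again $\sigma_Q^2=O(\nu^2/(\kappa\mu))$. Theorem 4 with $h=6\mathcal L/R\le\frac14$ gives the upper bound. ∎
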